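\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\smax}{\mathtt{smax}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gd}{\mathsf{gd}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\hq}{\hat q}
\newcommand{\vt}{\vartheta}

\title{The Optimal Two-Head Softmax Attention for In-Context Linear Regression: Uniqueness, Exact Weight Pattern,\\ and a Positive Key-Query Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

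\begin{abstract}
We determine the best two-head softmax attention layer for in-context linear regression with $L$ Gaussian examples in dimension $d$. He, Pan, Chen and Yang (2025) minimized an approximate loss over weights of a prescribed pattern, and found that the key-query (KQ) scale should tend to zero, which gives debiased gradient descent. We minimize the exact loss over all weights. For every $d\ge5$ and every $L$ above a threshold that depends only on the noise level, the minimizer exists and is unique up to exchanging the heads. It has exactly the pattern seen in experiments: opposite scalar KQ matrices and opposite last-entry output-value vectors. Its KQ scale, however, is strictly positive and of order $1/(d\sqrt L)$, and its loss is strictly below that of debiased gradient descent. We find the leading constants of both the scale and the gain. We then show that the pattern stops being optimal at three heads, where the gain grows by a factor of order at least $L$. With many heads, softmax attention can also beat the best linear attention layer.
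\end{abstract}

\begin{quote}
{\bf TL;DR:}
\begin{itemize}
\item {\bf Two Heads:} The observed weight pattern is the only global minimizer of the exact loss. No bound on the weights or on $d/L$ is assumed.
\item {\bf Positive Scale:} The optimal KQ scale satisfies $\gamma^2\sim 12/\{(d+4)((1+\sigma^2)d+3)L\}$.
\item {\bf More Heads:} A third head with almost hard attention and a small output weight beats every two-head model.
\end{itemize}
\end{quote}

\section{Introduction}

Linear regression is the standard test case for the theory of in-context learning (ICL) \citep{garg}. For one layer of linear attention, the minimizer of the population loss is known: it performs one step of gradient descent (GD) \citep{ahn,mahankali,zhang}. Softmax attention is harder, because its loss has no closed form at finite prompt length.

\citet{he} observed that training drives softmax heads to a rigid pattern. The KQ matrices become $\pm\gamma I_d$, and the output-value (OV) vectors read only the label, match the sign of their KQ matrix, and sum to zero. Their main theorem shows that such a model approaches a debiased GD step as $\gamma\to0$, that this limit minimizes an \emph{approximate} loss among scalar heads with a \emph{common} scale, and that its risk is comparable to the Bayes risk. They note that they have no optimality guarantee for the true loss. This leaves three questions.
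\begin{itemize}
\item[(a)] Is the observed pattern optimal for the true loss when the weights are unrestricted?
\item[(b)] Is the best KQ scale really zero?
\item[(c)] Are heads beyond the second redundant?
\end{itemize}

\subsection{Our Contributions}

\begin{enumerate}
\item[(a)] For two heads, we prove that the true loss has one global minimizer up to exchanging the heads, and that it has the observed pattern exactly (Theorem~\ref{thm:main}). The result is uniform in $d\ge5$, so it covers fixed $d$, the proportional regime, and $d\gg L$.
\item[(b)] We show that the optimal scale is positive. We compute the scale, the gain over debiased GD, and the error of the GD approximation, each with its leading constant.
\item[(c)] We show that three heads are strictly better than two. For fixed $d$ and scores that do not read the labels, we find the exact $L^{-2}$ term of the optimal loss with unlimited heads (Theorem~\ref{thm:more}). This gives a sharp noise threshold for beating linear attention within that class.
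\end{enumerate}

\subsection{Related Work}

\paragraph{In-Context Linear Regression.}
\citet{vonoswald} connected linear attention with GD, and \citet{ahn,mahankali,zhang} proved optimality and convergence results for that model. On infinitely long Gaussian prompts a softmax head acts linearly. \citet{boursier} use this to transfer training guarantees from linear to softmax attention, and \citet{barnfield} use it to transfer lower bounds. The infinite-prompt loss of a scalar head depends only on the product of its KQ and OV scales, so it cannot select a scale. Large scores lead instead to the random energy model of \citet{derrida}, which is a familiar tool for long contexts \citep[e.g.,][]{yang}.

\paragraph{Comparison with Related Work.}
The closest work is \citet{he}. The model, the pair of opposite heads and the debiased GD predictor are theirs. Their approximate loss has a proven error of $O(dH^2L^{-1/5})$ on a bounded set of scalar weights, whereas the effect that fixes the optimal scale has size $O(1/(dL^3))$. \citet{chen} prove a multi-head lower bound within a class of equiangular weights. \citet{cui} expand the loss of particular one-head and two-head models up to $o(1/L)$ and conclude that two heads are better. To our knowledge, no earlier work identifies the minimizer of the finite-prompt loss over all two-head weights. We follow \citet{chen,he} in applying Stein's lemma to attention probabilities. The annihilating polynomials in Lemma~\ref{lem:rigid} are the classical device of Prony's method.

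\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor. We write $\|Y\|=(\EE|Y|^2)^{1/2}$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. The derivative in direction $v$ is $\partial_v$. The constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ depend only on the noise level $\sigma$. A term $o(1)$ tends to zero as $L\to\infty$, uniformly in $d$ and in the weights, unless $d$ is declared fixed.

\section{Preliminaries}

\paragraph{Data Distribution.}
We use the setting of \citet{he}. Let $\beta\sim\cN(0,I_d/d)$, $x_1,\dots,x_L,q\sim\cN(0,I_d)$ and $\epsilon_1,\dots,\epsilon_L,\epsilon_q\sim\cN(0,\sigma^2)$ be independent. The labels are $y_\ell=\beta^\top x_\ell+\epsilon_\ell$, and the target at the query $q$ is $y_q=\beta^\top q+\epsilon_q$. The matrix $Z\in\RR^{(d+1)\times L}$ has columns $z_\ell=(x_\ell,y_\ell)$. Put
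\[
D=(1+\sigma^2)d,\qquad N=L+D,\qquad \eta^*=L/N .
\]

\paragraph{KQ and OV Circuits.}
The query token is $(q,0)$, it attends to the $L$ examples, and the last output coordinate is read. Hence head $h$ enters only through the first $d$ columns $W_h$ of its KQ circuit and the last row $o_h$ of its OV circuit:
\begin{equation}\label{eq:model}
\hat y(\theta)=\sum_{h=1}^H o_h^\top Z\,\smax(Z^\top W_hq),\qquad
W_h=\begin{bmatrix}A_h\\ b_h^\top\end{bmatrix}\in\RR^{(d+1)\times d},\quad o_h=(u_h,\mu_h)\in\RR^{d}\times\RR .
\end{equation}
We call $\theta=(W_h,o_h)_{h\le H}$ the weights. The loss is $\cL(\theta)=\EE(y_q-\hat y(\theta))^2$, and $\cL_H^*$ is its infimum over all $H$-head weights.

Let $\mathsf I$ be $I_d$ with a zero row appended. A head is \emph{scalar} if $W_h=\omega_h\mathsf I$ and $u_h=0$. A model is \emph{homogeneous} if its heads are scalar and all nonzero $\omega_h$ have the same magnitude. This class contains the one over which \citet{he} optimize. Their two-head pattern is
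\[
\theta(\gamma,\mu):\qquad W_1=-W_2=\gamma\mathsf I,\qquad o_1=-o_2=(0,\mu),\qquad \gamma,\mu>0 .
\]

\paragraph{Debiased GD.}
With $\bar x=L^{-1}\sum_\ell x_\ell$, let $\hat y^{\gd}(\eta)=\eta L^{-1}\sum_\ell y_\ell(x_\ell-\bar x)^\top q$. The best step size is $\eta^*$, and its loss is $\cL_{\gd}=\sigma^2+(D+1)/N$ (see \S\ref{ap:identity}).

\section{Global Optimality under the Exact Loss}

The following theorem answers questions (a) and (b).

\begin{theorem}\label{thm:main}
For every $\sigma\ge0$ there is $L_0$ such that the following hold for all $d\ge5$ and $L\ge L_0$.
\begin{itemize}
\item[(i)] {\rm\bf (Approximation)} For $\eta>0$ and $0<\gamma\le d^{-1/2}$,
\[
\Big\|\hat y\big(\theta(\gamma,\tfrac{\eta}{2\gamma})\big)-\hat y^{\gd}(\eta)\Big\|
=\eta\gamma^2\sqrt{\frac{(d+2)(d+4)(D+3)}{6L}}\,\big(1+O(L^{-1/2})\big)+O(\eta\gamma^4d^{5/2}).
\]
\item[(ii)] {\rm\bf (Optimality)} Over all two-head weights, $\cL$ has a global minimizer, and it is unique up to exchanging the heads. It equals $\theta(\gamma^*,\mu^*)$, where
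\[
(\gamma^*)^2=\frac{12\,\big(1+O(L^{-1/4})\big)}{(d+4)(D+3)L},\qquad 2\gamma^*\mu^*=\eta^*\Big(1+O\Big(\frac1{dL}\Big)\Big).
\]
For every $H\ge2$, its predictor is also the only optimal predictor among homogeneous $H$-head models.
\item[(iii)] {\rm\bf (Optimal Risk)} The minimum is
\[
\cL_2^*=\cL_{\gd}-\frac{24(d+2)}{(d+4)(D+3)\,LN^2}\,\big(1+O(L^{-1/2})\big).
\]
\end{itemize}
\end{theorem}

The proof is in \S\ref{ap:main}. Part (i) is a mean-square counterpart of the high-probability bound $\tilde O(\gamma d)$ of \citet{he}. It shows that the true error is quadratic in $\gamma$, with a leading coefficient that decays in $L$.

Part (ii) is the main improvement. It replaces the approximate loss by the true one, and the prescribed pattern by arbitrary two-head weights. Scalar KQ matrices, last-entry OV vectors, matching signs, equal scales and zero-sum OV all become conclusions. It also shows that the limit $\gamma\to0$ is a feature of the approximate loss only. Opening the scale adds to the GD step a multiple of an empirical fourth cumulant. This cumulant has a bias of order $1/L$ that shrinks the prediction most when the sample variance along $q$ is large, which is when GD overshoots. The benefit is proportional to $\gamma^2$, and the added variance to $\gamma^4$.

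Part (iii) quantifies the benefit. Since it is $o(1)$, the limiting ratio of $\cL_{\gd}$ to the Bayes risk, studied by \citet{he}, is also that of the true two-head minimizer.

\paragraph{Proof Strategy.}
The obstacle is that the weights are unbounded: heads may saturate, and huge outputs may cancel. We first use an exact identity to show that any model that competes with debiased GD is close to it as a function. A rigidity lemma then shows that two heads can do this only if both have small scores. This confines all competitors to one small coordinate patch, in which we prove that the minimizer is unique. The symmetries of the data then force the pattern.

\section{Discussions and Extensions}

\subsection{Extension to More Than Two Heads}

In the experiments of \citet{he}, additional heads either duplicate the first two or vanish. The next result shows that such solutions are not globally optimal. Let $\cL^\circ$ be the infimum of $\cL$ over all $H$ and all weights with $b_1=\dots=b_H=0$, that is, with scores that do not read the labels.

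\begin{theorem}\label{thm:more}
Let $\sigma\ge0$.
\begin{itemize}
\item[(i)] {\rm\bf (Three Heads)} For all $d\ge1$ and $L\ge2$,
\[
\cL_3^*\le\cL_{\gd}-\frac{c\log L}{(d+\log L)N^2}.
\]
\item[(ii)] {\rm\bf (Many Heads)} For fixed $d\ge1$, we have $L^2(\cL_{\gd}-\cL^\circ)\to2(d+2)$ as $L\to\infty$. Every smaller constant is achieved, for large $L$, by scalar heads whose number does not depend on $L$.
\end{itemize}
\end{theorem}

The proof is in \S\ref{ap:more}. The gain in (i) exceeds the two-head gain of Theorem~\ref{thm:main} by a factor of at least $cL\min\{d,\log L\}$. So for $d\ge5$ and large $L$, the optimality of the homogeneous pattern holds at $H=2$ and fails at every $H\ge3$. The third head in the construction returns, in the limit, the label of the example most aligned with the query.

\subsection{Comparison with Linear Attention}

The best one-layer linear attention is the vanilla GD step $\eta L^{-1}\sum_\ell y_\ell x_\ell^\top q$ \citep{mahankali}. Its optimal loss is $\sigma^2+(D+1)/(N+1)$ \citep[proof of the main theorem]{he}, which equals $\cL_{\gd}-(D+1)/(N(N+1))$. Fix $d\ge5$ and let $L$ be large. By Theorem~\ref{thm:main}, every two-head softmax model is strictly worse. By Theorem~\ref{thm:more}, a bounded number of scalar softmax heads is strictly better if $2(d+2)>D+1$, that is, if
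\[
\sigma^2<1+3/d .
\]
If $\sigma^2>1+3/d$, no number of heads with $b_h=0$ matches linear attention.

\section{Conclusion}

The pattern found by training two softmax heads is the unique optimum of the true loss. Its scale is positive, and it stops being optimal once a third head is available. These gains over debiased GD are of lower order than the excess risk itself. We have not computed $L_0$, so Theorem~\ref{thm:main} makes no claim about a particular length such as $L=40$. The dimensions $d\le4$, the minimizers for a given $H\ge3$, and the convergence of training to $\theta(\gamma^*,\mu^*)$ are not settled here.

\appendix

\section{Reformulation of the Exact Loss}

\subsection{Heads as Derivatives of a Log-Partition Function}

Let $\zeta_\ell=(x_\ell,\epsilon_\ell/\sigma)\sim\cN(0,I_{d+1})$. If $\sigma=0$, let the last coordinate be an independent standard Gaussian. We regard $\RR^d$ as the first $d$ coordinates of $\RR^{d+1}$ and set
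\[
\tb=(\beta,\sigma),\qquad \hq=q/\sqrt d,\qquad B(\alpha,\nu)=\alpha+\nu\tb\quad\text{for }(\alpha,\nu)\in\RR^d\times\RR .
\]
For a fixed $k\in\RR^{d+1}$ we have $k^\top z_\ell=(Bk)^\top\zeta_\ell$, $|Bk|\le(1+|\tb|)|k|$ and $\EE|Bk|^2\ge|k|^2$. With
\[
\Lambda(t)=\log\sum_{\ell=1}^Le^{t^\top\zeta_\ell},\qquad t_h=BW_hq,\qquad v_h=Bo_h,
\]
the model \eqref{eq:model} is $\hat y(\theta)=\sum_h\partial_{v_h}\Lambda(t_h)$.

We write $\EE_\zeta$ and $\Var_\zeta$ for moments given $(\beta,q)$. For a smooth function $g$ of the tokens, define the tensors $M_j(g)=\sum_\ell\EE_\zeta\nabla^j_{\zeta_\ell}g$. Bessel's inequality for the Hermite polynomials of single tokens, followed by Cauchy--Schwarz in $\ell$, gives
\begin{equation}\label{eq:bessel}
\sum_{j\ge1}|M_j(g)|^2/j!\le L\,\Var_\zeta(g).
\end{equation}
Let $p_\ell=e^{t^\top\zeta_\ell-\Lambda(t)}$ and $\phi(t)=\EE_\zeta\Lambda(t)$, and define $\pi$ by $\pi(|t|^2)=\EE_\zeta\sum_\ell p_\ell^2$.

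\begin{lemma}\label{lem:moments}
The following hold, with constants that depend only on the indices $i,j$.
\begin{itemize}
\item[(a)] $M_j(\Lambda(t))=\psi_j(|t|^2)\,t^{\otimes j}$ for smooth functions $\psi_j$ with $\psi_1=1$ and $\psi_2=1-\pi$. Also $\nabla\phi(t)=\psi_2(|t|^2)\,t$.
\item[(b)] $|(1-\psi_j)^{(i)}(s)|\le C\pi(s)$ for $i\ge0$, and $\pi(s)\le\min\{1,e^{Cs}/L\}$. Also $\pi'(0)=(L-1)/L^2$.
\item[(c)] $(\EE_\zeta|\partial_{a_1}\cdots\partial_{a_j}\Lambda(t)|^2)^{1/2}\le C(1+|t|)^j\,|a_1|\cdots|a_j|$ for $j\ge1$.
\end{itemize}
\end{lemma}

See \S\ref{ap:moments} for the proof. These bounds justify the differentiations under expectations below.

We also use three standard facts. Here $\vee$ is the tensor product averaged over permutations.
\begin{itemize}
\item[(F1)] A tensor-valued polynomial $Y$ of degree at most three in Gaussian variables satisfies $\|Y\|_{L^p}\le C_p\|Y\|$ and $\PP(|Y|\ge\|Y\|/2)\ge c$, in every dimension. This is hypercontractivity \citep[Chapter~5]{janson} together with the Paley--Zygmund inequality. In particular, if $Y=o(1)$ in probability then $\|Y\|=o(1)$.
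\item[(F2)] $|a_1\vee\dots\vee a_j|\ge c|a_1|\cdots|a_j|$ for $j\le4$. This follows by compactness in $\RR^j$, since a product of nonzero linear forms is nonzero.
\item[(F3)] $\PP(|\tb|\le r)+\PP(|\hq|\le r)\le Cr$, by the Chernoff bound for $\chi^2_d$.
\end{itemize}

\subsection{Correlation with the Residual of Debiased GD}\label{ap:identity}

Put $g_\ell=x_\ell^\top q/|q|$ and $\beta_q=\beta^\top q/|q|$, and write
\begin{equation}\label{eq:split}
y_\ell=\beta_qg_\ell+y_\ell' .
\end{equation}
Here $q$, $\beta_q\sim\cN(0,1/d)$ and $(g_\ell)\sim\cN(0,I_L)$ are independent. Given these variables, the $y'_\ell$ are centered and uncorrelated with variance $(D-1)/d$. Since $\sum_\ell(g_\ell-\bar g)^2\sim\chi^2_{L-1}$, we get
\[
\EE\big(y_q-\hat y^{\gd}(\eta)\big)^2=\sigma^2+1-\frac{L-1}{L}\Big(2\eta-\frac{N}{L}\eta^2\Big).
\]
This gives the stated values of $\eta^*$ and $\cL_{\gd}$. Let $f_{\gd}=\hat y^{\gd}(\eta^*)$ and $R=\beta^\top q-f_{\gd}$. Optimality of $\eta^*$ means $\langle R,f_{\gd}\rangle=0$. Hence $f=\hat y(\theta)$ satisfies
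\begin{equation}\label{eq:excess}
\cL(\theta)-\cL_{\gd}=\|f-f_{\gd}\|^2-2\langle R,f\rangle .
\end{equation}

\begin{lemma}\label{lem:identity}
Fix $k=(\alpha,\nu)$, and let $t=Bk$ and $t_x=\alpha+\nu\beta$. Then
\begin{equation}\label{eq:id1}
N\,\EE[R\,\Lambda(t)\mid q]=\frac{2\nu}{d}\,\EE\big[\pi'(|t|^2)\,|t_x|^2\,t^\top q\mid q\big].
\end{equation}
Next let $f=\hat y(\theta)$, and regard $m=\EE_\zeta f$ as a function of $(\beta,q,\sigma)$. Then
\begin{equation}\label{eq:id2}
N\langle R,f\rangle=\langle T_0,f\rangle+\EE[\beta^\top q\;\sigma\partial_\sigma m],\qquad T_0=(d+2-|q|^2)\,\beta^\top q .
\end{equation}
Moreover, $\|T_0\|^2=2(d+2)$ and $\langle T_0,f_{\gd}\rangle=0$.
\end{lemma}

\begin{proof}
Write $\psi=\psi_2(|t|^2)$ and $G=\psi\,t^\top q$. We have $Nf_{\gd}=\sum_{\ell,\ell'}(\delta_{\ell\ell'}-1/L)(\tb^\top\zeta_\ell)(q^\top\zeta_{\ell'})$. The Hessian of log-sum-exp is $\mathrm{diag}(p)-pp^\top$. It annihilates the all-one vector, and its expected trace is $\psi$. Two Gaussian integrations by parts therefore give $N\EE_\zeta[f_{\gd}\Lambda]=(L-1)\beta^\top q\,\phi+G\,t^\top\tb$, and so
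\[
N\,\EE_\zeta[R\Lambda]=(D+1)\,\beta^\top q\,\phi-G\,t^\top\tb .
\]
Now $t^\top\tb=t_x^\top\beta+\nu\sigma^2$ and $\nabla_\beta|t|^2=2\nu t_x$. Stein's lemma in $\beta$ yields
\begin{align*}
\EE_\beta[\beta^\top q\,\phi]&=\tfrac{\nu}{d}\,\EE_\beta G,\\
\EE_\beta[G\,t^\top\tb]&=\tfrac{\nu}{d}\,\EE_\beta\big[(D+1)G-2\pi'|t_x|^2t^\top q\big],\\
\EE_\beta[\beta^\top q\,\psi|t_x|^2]&=\tfrac{\nu}{d}\,\EE_\beta\big[2G-2\pi'|t_x|^2t^\top q\big].
\end{align*}
The first two lines give \eqref{eq:id1}. By the first and third lines, its right side equals
\[
\EE_\beta\big[\beta^\top q\,(2\phi-\psi|t_x|^2)\big]=\EE_\beta\big[\beta^\top q\,(2-k\cdot\nabla_k+\sigma\partial_\sigma)\,\phi(Bk)\big].
\]
Differentiate in $k$ in the direction $o_h$, evaluate at $k=W_hq$, and sum over $h$. This gives
\[
N\langle R,f\rangle=\EE\big[\beta^\top q\,(m-q\cdot\nabla_qm+\sigma\partial_\sigma m)\big].
\]
Integration by parts in $q$ shows $\EE[\beta^\top q\;q\cdot\nabla_qm]=\EE[(|q|^2-d-1)\beta^\top q\,m]$, which proves \eqref{eq:id2}. The last two claims hold because $\EE_\zeta f_{\gd}$ is a multiple of $\beta^\top q$, and $|q|^2$ has law $\chi^2_{d+2}$ under the weight $|q|^2/d$.
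\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

We use coordinates in which debiased GD is a finite point. Let $\vt=(u,W,\bar o,\bar W,\kappa)$, where $u\in\RR^d$, $\bar o\in\RR^{d+1}$, $W,\bar W\in\RR^{(d+1)\times d}$ and $\kappa\ge0$. Put
\[
|\vt|^2=|u|^2+|\bar o|^2+\kappa^2+\frac{|W|^2+|\bar W|^2}{d},\qquad \vt_0=(0,\mathsf I,0,0,0),\qquad \rho=|\vt-\vt_0| .
\]
The points with $\kappa>0$ correspond bijectively to the two-head weights with $\mu_1>\mu_2$, through
\begin{equation}\label{eq:chart}
W_{1,2}=\frac{\bar W\pm\sqrt\kappa\,W}{\sqrt d},\qquad o_{1,2}=\frac{\eta^*\sqrt d}{2}\Big(\bar o\pm\frac{(u,1)}{\sqrt\kappa}\Big).
\end{equation}
For a smooth function $\Phi$ on $\RR^{d+1}$, and with $k_s=(\bar W+s\sqrt\kappa\,W)\hq$, define
\[
\cD_\vt\Phi=\frac12\int_{-1}^1\partial_{(u,1)}\partial_{W\hq}\Phi(k_s)\,ds+\frac12\big(\partial_{\bar o}\Phi(k_1)+\partial_{\bar o}\Phi(k_{-1})\big).
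\]
This makes sense also at $\kappa=0$. Let $F(\vt)=\cD_\vt(\Lambda\circ B)$ and $F_0=F(\vt_0)$. Then $\hat y(\theta)=\eta^*\sqrt d\,F(\vt)$ and $f_{\gd}=\eta^*\sqrt d\,F_0$. The operator $\cD_\vt$ does not depend on $\beta$ or on the tokens, so \eqref{eq:excess} and \eqref{eq:id1} give
\begin{equation}\label{eq:Delta}
\frac{\cL-\cL_{\gd}}{(\eta^*)^2d}=\Delta(\vt):=\|F(\vt)-F_0\|^2-2J(\vt),\qquad J(\vt)=\frac{2}{dL}\,\EE\,\cD_\vt\Phi_J,
\end{equation}
where $\Phi_J(\alpha,\nu)=\nu\,\pi'(|t|^2)|t_x|^2\,t^\top\hq$. Note that $J(\vt_0)=0$. Let $\Theta_r=\{\vt:\rho\le r,\ \kappa\ge0\}$, which is compact and convex.

\begin{lemma}[Local estimates]\label{lem:local}
On $\Theta_1$, for all $d$ and $L$, the derivatives in $\vt$ satisfy
\[
\text{\rm(a)}\quad\|F'\|+\|F''\|\le C,\qquad\qquad\text{\rm(b)}\quad|J'|+|J''|\le\frac{C}{dL}\Big(\frac1L+\rho^2\Big)
\]
in operator norm. Moreover, there is $r_0=r_0(\sigma)>0$ such that, for large $L$ and $\vt,\vt'\in\Theta_{r_0}$,
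\[
\text{\rm(c)}\quad\|F(\vt)-F(\vt')\|\ge cL^{-1/2}|\vt-\vt'| .
\]
\end{lemma}

\begin{lemma}[Rigidity of two heads]\label{lem:rigid}
Let $a,a'$ be unit vectors and let $t_1,t_2,v_1,v_2$ be arbitrary vectors in $\RR^{d+1}$, where $d\ge5$. Put
\[
g=\partial_{v_1}\Lambda(t_1)+\partial_{v_2}\Lambda(t_2),\qquad Q=\frac1L\sum_\ell(a^\top\zeta_\ell)(a'^\top\zeta_\ell).
\]
If $L$ exceeds an absolute constant and $(L\Var_\zeta(g-Q))^{1/2}\le L^{-1/10}$, then $|t_1|,|t_2|\le1/\log L$.
\end{lemma}

These lemmas are proved in \S\ref{ap:local} and \S\ref{ap:rigid}.

\subsection{Proof of Theorem \ref{thm:main}-(i): Approximation}

The derivative of $F$ in $\kappa$ at $\vt_0$ is $F_1=\frac16\partial_{\tb}\partial_{\hq}^3\Lambda(0)$. Write
\[
\Lambda(t)=\log L+\frac{|t|^2}2+\log\Big(1+\frac1L\sum_\ell\big(e^{t^\top\zeta_\ell-|t|^2/2}-1\big)\Big).
\]
At $t=0$, the derivatives of the inner average along unit vectors are averages of independent centered Hermite polynomials. Each is $O(L^{-1/2})$ in $L^8$. In the fourth derivative of the logarithm, every term but one contains at least two such averages. Hence
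\[
F_1=\frac1{6L}\sum_\ell\mathrm{He}_4(\zeta_\ell)[\tb,\hq,\hq,\hq]+O_{L^2}(1/L),
\]
where $\mathrm{He}_4$ is the fourth Hermite tensor. Each summand has conditional variance $6|\tb|^2|\hq|^6+18(\beta^\top\hq)^2|\hq|^4$. It is orthogonal to $F_0$, which is quadratic in the tokens. Since $\EE|\hq|^6=(d+2)(d+4)/d^2$, we obtain
\begin{equation}\label{eq:V}
\|F_1\|^2=V\big(1+O(L^{-1/2})\big),\qquad |\langle F_0,F_1\rangle|\le \frac{C\|F_0\|}{L},\qquad V=\frac{(d+2)(d+4)(D+3)}{6d^3L}\asymp\frac1L .
\end{equation}
Let $\vt$ agree with $\vt_0$ except that $\kappa=\gamma^2d\le1$. The difference in part (i) is $\eta\sqrt d\,(F(\vt)-F_0)$. By Lemma~\ref{lem:local}(a), $F(\vt)-F_0=\kappa F_1+O_{L^2}(\kappa^2)$, and \eqref{eq:V} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}-(ii) and (iii): Optimality and Optimal Risk}

In Steps 1 and 2, $\theta$ is any two-head weight with $\cL(\theta)\le\cL_{\gd}$. We write $f=\hat y(\theta)$ and $F=f/(\eta^*\sqrt d)$.

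\paragraph{Step 1: Every Competitor Is Close to Debiased GD.}
We represent the last term of \eqref{eq:id2} as an inner product with $f$. Condition on $q$. Since $d\ge5$, we can choose, measurably in $q$, a unit vector $n\in\RR^d$ orthogonal to $A_1q,A_2q,u_1,u_2$. Write $\beta=\beta_\perp+xn/\sqrt d$, where $x\sim\cN(0,1)$ is independent of $\beta_\perp$. The mean $m=\sum_h\psi_2(|t_h|^2)v_h^\top t_h$ depends on $(x,\sigma)$ only through $x^2/d+\sigma^2$. So $m$ is even in $x$, and
\[
\sigma\partial_\sigma m=\frac{d\sigma^2}{x}\,\partial_xm .
\]
Differentiating the density of the labels gives a second expression,
\[
\sigma\partial_\sigma m=\EE_\zeta[Sf],\qquad S=\sum_\ell(\zeta_{\ell,d+1}^2-1).
\]
Both expressions vanish if $\sigma=0$. For $\tau>0$, we combine them with weights $x^2/(x^2+\tau^2)$ and $\tau^2/(x^2+\tau^2)$, and integrate the first by parts in $x$. With $\varphi(x)=x/(x^2+\tau^2)$, this gives
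\[
\EE[\beta^\top q\,\sigma\partial_\sigma m]=\EE[\beta_\perp^\top q\,\sigma\partial_\sigma m]=\langle T_1,f\rangle,\qquad
T_1=\beta_\perp^\top q\,\Big(d\sigma^2(x\varphi-\varphi')+\frac{\tau^2S}{x^2+\tau^2}\Big).
\]
We have $\langle T_1,f_{\gd}\rangle=0$. Indeed, $\EE_\zeta[Sf_{\gd}]=0$, the mean $\EE_\zeta f_{\gd}$ is a multiple of $\beta^\top q$, and $\beta_\perp$ and $x\varphi-\varphi'$ are independent and centered.

Since $|x\varphi-\varphi'|\le(1+x^2)/(x^2+\tau^2)$ and $\int(x^2+\tau^2)^{-2}dx=O(\tau^{-3})$, we get $\|T_1\|\le C(d\tau^{-3/2}+\sqrt{L\tau})$. The choice $\tau^2=d/\sqrt L$ gives $\|T_1\|\le Cd^{1/4}L^{3/8}$. By \eqref{eq:excess} and \eqref{eq:id2},
\[
\|f-f_{\gd}\|^2\le\frac2N\langle T_0+T_1,f-f_{\gd}\rangle .
\]
Cauchy--Schwarz and $N\eta^*=L$ now yield
\begin{equation}\label{eq:apriori}
\sqrt L\,\|F-F_0\|\le CL^{-1/8}.
\end{equation}

\paragraph{Step 2: Every Competitor Has $\rho=o(1)$.}
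Take $a=\tb/|\tb|$ and $a'=q/|q|$ in Lemma~\ref{lem:rigid}. Then $F_0=|\tb||\hq|Q-\bar y\,\bar x^\top\hq$, where $\bar y$ is the mean label, and the last term has norm $O(1/L)$. By \eqref{eq:apriori}, Markov's inequality and (F3), with probability $1-o(1)$ over $(\beta,q)$,
\[
\big(L\Var_\zeta(F-|\tb||\hq|Q)\big)^{1/2}\le L^{-0.11},\qquad|\tb||\hq|\ge L^{-0.01}.
\]
On this event the lemma applies to $F/(|\tb||\hq|)$ and gives $|t_1|,|t_2|\le1/\log L$. By (F1),
\begin{equation}\label{eq:smallW}
|W_h|\le\|t_h\|=o(1),\qquad h=1,2 .
\end{equation}

Define $\bar v$, $v$, $w$ and the deterministic quantities $u',\mu',A,b$ by
\[
\bar v=\frac{v_1+v_2}{\eta^*\sqrt d},\qquad v=\frac{v_1-v_2}{2\eta^*\sqrt d}=u'+\mu'\tb,\qquad w=t_1-t_2=A\hq+(b^\top\hq)\tb .
\]
By \eqref{eq:bessel} and \eqref{eq:apriori}, $\|M_j(F-F_0)\|=o(1)$ for $j=1,2$. Since $M_1(F-F_0)=\bar v$, we have $\|\bar v\|=o(1)$. On the event $|t_1|,|t_2|\le1$, Lemma~\ref{lem:moments} gives
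\[
M_2(F)=2\,v\vee w+O\big(|v||w|/L+|\bar v|\big),\qquad M_2(F_0)=2(1-1/L)\,\tb\vee\hq .
\]
By (F2), $|v||w|\le C|v\vee w|$, so the first error term can be absorbed. Thus $v\vee w-\tb\vee\hq$ is $o(1)$ in probability, and hence in $L^2$ by (F1). This difference equals
\[
u'\vee A\hq+\tb\vee(\mu'A+u'b^\top-I_d)\hq+(\mu'b^\top\hq)\,\tb\vee\tb .
\]
Lemma~\ref{lem:tensor} below shows that $|u'||A|$, $|\mu'A+u'b^\top-I_d|$ and $|\mu'b|$ are all $o(\sqrt d)$. Since $u'b^\top$ has rank at most one, $|I_d-u'b^\top|\ge\sqrt{d-1}$, and therefore $|\mu'||A|\ge\sqrt d/2$. Exchanging the heads if necessary, we may assume $\mu'>0$. It follows in turn that
\[
|u'/\mu'|=o(1),\qquad|u'b^\top|=o(\sqrt d),\qquad|\mu'A-I_d|=o(\sqrt d).
\]
Also $|A|=o(\sqrt d)$ by \eqref{eq:smallW}, so $1/\mu'=o(1)$.

In the coordinates \eqref{eq:chart}, $u=u'/\mu'$, the blocks of $W$ are $\mu'A$ and $\mu'b^\top$, and $\kappa=(2\mu')^{-2}$. Finally, $|\bar o|\le\|\bar v\|=o(1)$, and $|\bar W|=o(\sqrt d)$ by \eqref{eq:smallW}. Hence $\rho=o(1)$.

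\paragraph{Step 3: Uniqueness.}
Fix a small constant $r\le\min\{r_0,1\}$. If $\vt\in\Theta_r$ and $\Delta(\vt)\le0$, then Lemma~\ref{lem:local} gives
\[
\frac{c\rho^2}{L}\le\|F(\vt)-F_0\|^2\le2J(\vt)\le\frac{C\rho}{dL}\Big(\frac1L+\rho^2\Big).
\]
For small enough $r$ the cubic term is absorbed, and we obtain
\begin{equation}\label{eq:tiny}
\rho\le\frac{C}{dL},\qquad\|F(\vt)-F_0\|\le CL^{-3/2}.
\end{equation}
The function $\Delta$ attains its minimum on $\Theta_r$. Since $\Delta(\vt_0)=0$, every minimizer satisfies \eqref{eq:tiny}. Let $\vt$ and $\vt+h$ be two minimizers. Convexity of $\Theta_r$ gives $\Delta'(\vt)h\ge0$. Therefore
\begin{align*}
0&\ge\Delta(\vt+h)-\Delta(\vt)-\Delta'(\vt)h\\
&=\|F(\vt+h)-F(\vt)\|^2+2\big\langle F(\vt)-F_0,\;F(\vt+h)-F(\vt)-F'(\vt)h\big\rangle\\
&\qquad-2\big(J(\vt+h)-J(\vt)-J'(\vt)h\big)\\
&\ge\big(cL^{-1}-CL^{-3/2}-CL^{-2}\big)|h|^2 .
\end{align*}
For large $L$ this forces $h=0$. Call the unique minimizer $\vt^*$.

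\paragraph{Step 4: Symmetry.}
Let $U$ be a $d\times d$ orthogonal matrix and $\hat U=\mathrm{diag}(U,1)$. Rotating $\beta$, $q$ and all $x_\ell$ by $U$ preserves the law of the data. So does replacing every $\zeta_\ell$ by $-\zeta_\ell$. Both operations fix $\beta^\top q$. Hence $\Delta$ and $\Theta_r$ are invariant under
\[
\vt\mapsto(Uu,\hat UWU^\top,\hat U\bar o,\hat U\bar WU^\top,\kappa)\qquad\text{and}\qquad\vt\mapsto(u,W,-\bar o,-\bar W,\kappa).
\]
By uniqueness, these maps fix $\vt^*$. It therefore has the form $\vt(x,\kappa)=(0,(1+x)\mathsf I,0,0,\kappa)$ for some $x\in\RR$.

\paragraph{Step 5: The Scale and the Minimum.}
On this two-parameter family, $\partial_xF(\vt_0)=F_0$ and $\partial_xJ(\vt_0)=0$. At $(\alpha,\nu)=(s\hq,0)$ we have $\partial_\nu\Phi_J=\pi'(s^2|\hq|^2)s^3|\hq|^4$. Hence
\[
J_1:=\partial_\kappa J(\vt_0)=\frac2{dL}\,\pi'(0)\,\EE|\hq|^4=\frac{2(d+2)(L-1)}{d^2L^3},\qquad
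\kappa_0:=\frac{J_1}V=\frac{12d\,(1-1/L)}{(d+4)(D+3)L}.
\]
Let $\cQ=x^2\|F_0\|^2+\kappa^2V$. By \eqref{eq:bessel} with $j=2$, $\|F_0\|^2\ge c/L$, and so $\cQ\ge c\rho^2/L$. Whenever $\rho=O(1/L)$, Lemma~\ref{lem:local} gives
\[
\|F-F_0-xF_0-\kappa F_1\|\le C\rho^2\le CL^{-1/2}\sqrt{\cQ},\qquad|J-\kappa J_1|\le C\cQ/L .
\]
Together with \eqref{eq:V}, this shows that
\[
\Delta(\vt(x,\kappa))=\big(1+O(L^{-1/2})\big)\cQ-2V\kappa_0\kappa .
\]
The point $(0,\kappa_0)$ gives $\Delta(\vt^*)\le-(1-CL^{-1/2})V\kappa_0^2<0$. At the minimizer we then have $V\kappa^2\le\cQ\le3V\kappa_0\kappa$, so $\cQ\le9V\kappa_0^2$. Consequently
\[
\Delta(\vt^*)=x^2\|F_0\|^2+V(\kappa-\kappa_0)^2-V\kappa_0^2\big(1+O(L^{-1/2})\big).
\]
Comparing this with the upper bound gives
\[
\kappa=\kappa_0\big(1+O(L^{-1/4})\big),\qquad\Delta(\vt^*)=-V\kappa_0^2\big(1+O(L^{-1/2})\big).
\]
In particular $\kappa>0$, so $\vt^*$ corresponds to actual weights. By \eqref{eq:chart} they are $\theta(\gamma^*,\mu^*)$, with $\gamma^*=(1+x)\sqrt{\kappa/d}$ and $2\gamma^*\mu^*=(1+x)\eta^*$. Here $x=O(1/(dL))$ by \eqref{eq:tiny}. These are the formulas in (ii).

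By Step 2, for large $L$ every weight with loss at most $\cL_{\gd}$ lies in $\Theta_r$, after exchanging the heads if necessary. Hence $\theta(\gamma^*,\mu^*)$ is the global minimizer, unique up to this exchange. Multiplying $\Delta(\vt^*)$ by $(\eta^*)^2d$ gives (iii).

\paragraph{Step 6: Homogeneous Models.}
Let $f_\omega=\sum_\ell y_\ell\,\smax(\omega Z^\top\mathsf Iq)_\ell$ be the output of a scalar head with $\mu=1$. A homogeneous model outputs $\mu_+f_\gamma+\mu_-f_{-\gamma}+\mu_0f_0$. The map $\zeta\mapsto-\zeta$ sends $f_\omega$ to $-f_{-\omega}$. So the even part of the output is the two-head predictor $\frac12(\mu_+-\mu_-)(f_\gamma-f_{-\gamma})$. The odd part is orthogonal to the even part and to $y_q$, and adds its squared norm to the loss. The loss is therefore at least $\cL_2^*$, with equality only for the predictor $\hat y(\theta(\gamma^*,\mu^*))$. \qed

\section{Proof of Theorem \ref{thm:more}}\label{ap:more}

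If all $b_h=0$, then $m$ does not depend on $\sigma$. By Lemma~\ref{lem:identity} and \eqref{eq:excess}, any such predictor $f$ satisfies $N\langle R,f\rangle=\langle T_0,f\rangle$ and has loss
\begin{equation}\label{eq:square}
\cL_{\gd}-\frac{2(d+2)}{N^2}+\Big\|f-f_{\gd}-\frac{T_0}N\Big\|^2 .
\end{equation}
Both statements pass to $L^2$ limits. By Lemma~\ref{lem:local}(a), $f_{\gd}$ is an $L^2$ limit of models with two scalar heads.

\paragraph{Proof of (i).}
As $\omega\to\infty$, $f_\omega$ converges in $L^2$ to $f_\infty=y_{\ell^*}$, where $\ell^*$ maximizes $g_\ell$. Let $g_*=\max_\ell g_\ell$. By \eqref{eq:split} and $\EE|q|^3=(d+1)\EE|q|$,
\[
\langle T_0,f_\infty\rangle=\frac{\EE g_*\;\EE|q|}{d},\qquad\|f_\infty\|^2=\frac{\EE g_*^2+D-1}{d}.
\]
Optimizing $\mu$ in the predictor $f_{\gd}+\mu f_\infty$ gives
\[
\cL_{\gd}-\cL_3^*\ge\frac{\langle R,f_\infty\rangle^2}{\|f_\infty\|^2}=\frac{(\EE g_*)^2(\EE|q|)^2}{dN^2(\EE g_*^2+D-1)} .
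\]
The claim follows from $(\EE g_*)^2\asymp\EE g_*^2\asymp\log L$ and $(\EE|q|)^2\asymp d$.

\paragraph{Proof of (ii).}
By \eqref{eq:square}, $\cL_{\gd}-\cL^\circ\le2(d+2)/N^2$. For the converse, let $a_L=\sqrt{2\log L}$. We use the free energy of the random energy model (\citealp{derrida}; \citealp[Chapter~9]{bovier}): for $s>0$,
\[
a_L^{-2}\log\sum_\ell e^{sa_Lg_\ell}\longrightarrow\begin{cases}(1+s^2)/2,&s\le1,\\ s,&s\ge1,\end{cases}\qquad\text{in probability.}
\]
The left side is convex in $s$ and the limit is differentiable, so the derivatives converge:
\[
a_L^{-1}\sum_\ell g_\ell\,\smax(sa_Lg)_\ell\longrightarrow\min\{s,1\}.
\]
They are dominated by $\max_\ell|g_\ell|/a_L$, which is bounded in $L^4$. The terms $y'_\ell$ in \eqref{eq:split} contribute at most $C$ to $\|f_\omega\|$. Taking $s=|q|/r$, we find that for fixed $d$ and $r>0$,
\[
\Big\|\frac r{a_L}\,f_{a_L/r}-\beta_q\min\{|q|,r\}\Big\|\longrightarrow0 .
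\]
The functions $\min\{\cdot,r\}$ span the continuous piecewise linear functions on $[0,\infty)$ that vanish at zero and are eventually constant. These are dense in $L^2$ of the law of $|q|$. Since $T_0=\beta_q|q|(d+2-|q|^2)$, for every $\varepsilon>0$ there are finitely many $c_i,r_i$, independent of $L$, such that $\tilde f=\sum_ic_i(r_i/a_L)f_{a_L/r_i}$ satisfies $\|\tilde f-T_0\|^2<\varepsilon$ for large $L$. Apply \eqref{eq:square} to $f_{\gd}+\tilde f/N$ and use $N/L\to1$. \qed

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma \ref{lem:moments}}\label{ap:moments}

Let $\partial_\ell$ denote differentiation in the $\ell$-th score. The scores are independent $\cN(0,s)$ variables with $s=|t|^2$. The $j$-th derivative $\partial_\ell^j$ of log-sum-exp is $p_\ell$ plus a fixed polynomial in $p_\ell$ divisible by $p_\ell^2$. Let $\psi_j(s)$ be the expected sum of these derivatives over $\ell$. The chain rule gives the first claim in (a). Stein's lemma gives $\nabla\phi=\EE_\zeta\sum_\ell p_\ell\zeta_\ell=t\,\EE_\zeta\sum_\ell p_\ell(1-p_\ell)$.

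For (b), let $S_i=\sum_\ell p_\ell^i$. From $\partial_\ell S_i=i(p_\ell^i-p_\ell S_i)$ we compute
\begin{align*}
\textstyle\sum_\ell\partial_\ell^2S_i&=i\big((i-1)S_i-2iS_{i+1}+(i+1)S_2S_i\big),\\
\textstyle\sum_\ell\partial_\ell S_i\,\partial_\ell S_j&=ij\big(S_{i+j}-S_{i+1}S_j-S_iS_{j+1}+S_2S_iS_j\big).
\end{align*}
So the Laplacian preserves the span of the nonempty products of $S_2,S_3,\dots$, with coefficients independent of $L$. Each such product lies in $[0,S_2]$. The function $1-\psi_j$ is the expectation of an element of this span, and by the heat equation each derivative in $s$ applies half the Laplacian. Hence $|(1-\psi_j)^{(i)}|\le C\pi$. In particular $|\pi'|\le C\pi$, and $\pi(0)=1/L$ gives $\pi(s)\le e^{Cs}/L$. At the uniform distribution, $\pi'(0)=S_2-4S_3+3S_2^2=(L-1)/L^2$.

For (c), let $a$ be a unit vector and $m_n=\EE_\zeta\sum_\ell p_\ell|a^\top\zeta_\ell|^n$. For even $n\ge2$, Stein's lemma gives $m_n\le(n-1)m_{n-2}+|t|m_{n-1}$. By H\"older's inequality, $m_n^{1/n}\le|t|+\sqrt n$. The derivative in (c) is a joint cumulant of $a_1^\top\zeta,\dots,a_j^\top\zeta$ under $p$. Expanding it in moments and applying H\"older's inequality with $n=2j$ proves the bound. \qed

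\subsection{Proof of Lemma \ref{lem:local}}\label{ap:local}

We first record the linear independence that was also used in Step 2.

\begin{lemma}\label{lem:tensor}
For deterministic $u,b\in\RR^d$ and $A,A'\in\RR^{d\times d}$, let
$Y=u\vee A\hq+\tb\vee A'\hq+(b^\top\hq)\,\tb\vee\tb$.
Then $|u||A|+|A'|+|b|\le C\sqrt d\,\|Y\|$.
\end{lemma}

\begin{proof}
The component of $Y$ of Hermite degree two in $\beta$ is $(b^\top\hq)(\beta\beta^\top-I_d/d)$. Its norm is at least $|b|/\sqrt d$, because $\EE|\beta\beta^\top-I_d/d|^2=1+1/d$. So $|b|\le\sqrt d\|Y\|$, and the third term of $Y$ has norm $O(\|Y\|)$. Remove it. The component of degree one of what remains is $\beta\vee A'\hq$, so (F2) gives $|A'|\le C\sqrt d\|Y\|$. Remove the second term as well, and apply (F2) to the first.
\end{proof}

\paragraph{Proof of (a) and (b).}
The expression $\cD_\vt\Phi$ is a smooth even function of $\sqrt\kappa$. For any such function $G$,
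\[
\partial_\kappa\,G(\sqrt\kappa)=\frac12\int_0^1G''(s\sqrt\kappa)\,ds,
\]
and the right side is again smooth and even in $\sqrt\kappa$. So on $\Theta_1$, each derivative of $\cD_\vt\Phi$ of order at most two along unit directions is a bounded linear combination of averages of terms
\[
\partial_{a_1}\cdots\partial_{a_j}\Phi(k_s),\qquad 1\le j\le6,\quad|s|\le1 .
\]
Each $a_i$ is either a deterministic vector of length $O(1)$, or of the form $U\hq$ with $|U|=O(\sqrt d)$. All moments of $|a_i|$, $|k_s|$, $|\hq|$ and $|\tb|$ are bounded uniformly in $d$. Lemma~\ref{lem:moments}(c) now gives (a).

By Lemma~\ref{lem:moments}(b), these derivatives of $\Phi_J$ are at most $\pi(|Bk_s|^2)$ times a fixed polynomial in the same quantities. Moreover, $\pi(|Bk_s|^2)\le C(1/L+|Bk_s|^4)$ and $\|Bk_s\|_{L^8}\le C\sqrt\rho$. Cauchy--Schwarz gives (b).

\paragraph{Proof of (c).}
Let $\cM(\vt)=(M_j(F(\vt)))_{j\le4}$, regarded as an element of $L^2(\beta,q)$. Its $j$-th component is $\cD_\vt$ applied to $k\mapsto\psi_j(|Bk|^2)(Bk)^{\otimes j}$. The argument above gives $\|\cM''\|\le C$ on $\Theta_1$.

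Let $h=(\dot u,\dot W,\dot{\bar o},\dot{\bar W},\dot\kappa)$ be a direction. At zero, $1-\psi_j$ and its derivatives are $O(1/L)$. So, up to an error of norm $O(|h|/L)$,
\[
\cM'(\vt_0)h=\Big(B\dot{\bar o},\quad2\dot u\vee\hq+2\tb\vee B\dot W\hq,\quad6\,\tb\vee\hq\vee B\dot{\bar W}\hq,\quad4\dot\kappa\,\tb\vee\hq\vee\hq\vee\hq\Big).
\]
The first component has norm at least $|\dot{\bar o}|$. The second has norm at least $c(|\dot u|+|\dot W|/\sqrt d)$, by Lemma~\ref{lem:tensor} with $A=I_d$. By (F1) and (F3), with probability at least $c$ we have $|\tb|,|\hq|\ge c$ and $|B\dot{\bar W}\hq|\ge|\dot{\bar W}|/(2\sqrt d)$. So (F2) bounds the norm of the third component below by $c|\dot{\bar W}|/\sqrt d$, and that of the fourth by $c|\dot\kappa|$.

Hence $\|\cM'(\vt_0)h\|\ge c|h|$ for large $L$. On $\Theta_{r_0}$ it follows that $\|\cM(\vt)-\cM(\vt')\|\ge(c-Cr_0)|\vt-\vt'|$. Take $r_0$ small and apply \eqref{eq:bessel}. \qed

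\subsection{Proof of Lemma \ref{lem:rigid}}\label{ap:rigid}

The idea is that a token of bounded size never dominates a softmax. Its influence on each head is therefore close to an affine function times an exponential, and two such functions can imitate a quadratic only if both rates are small.

Projecting onto a subspace that contains the six given vectors, we may assume that the tokens lie in $\RR^6$. Let $\lambda=\log L$ and $\delta=L^{-1/10}$. Write $X\preceq Y$ if $X\le C\lambda^CY$ for an absolute constant $C$. Suppose, for a contradiction, that $|t_1|>1/\lambda$.

Put $v=v_1$ and $w=t_1-t_2$. Since $M_1(g-Q)=v_1+v_2$, \eqref{eq:bessel} gives $|v_1+v_2|\le\delta$. Choose a unit vector $n$ such that $|n^\top e|\ge c|e|$ for each $e\in\{a,a',v,w,t_1,t_2\}$. A random direction works with positive probability. Let $\tau=n^\top t$, $\tau_h=n^\top t_h$ and $c_*=(n^\top a)(n^\top a')$, so that $|c_*|\ge c$.

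\paragraph{Step 1: Test against Bounded Tokens.}
Let $G$ be the event that $|\zeta_\ell|\le\lambda$ for all $\ell$, and that each of the twelve unit balls centered at $\pm10$ times a coordinate vector contains at least $c_0L$ tokens with index $\ell>L/2$. For a small absolute $c_0$, we have $\PP(G)\to1$. Let $G'$ be the same event without the condition on $\zeta_1$, and let $\EE'$ be expectation over $\zeta_2,\dots,\zeta_L$ given $G'$.

Fix a smooth even probability density $K$ supported in the unit ball. For $1\le j\le6$, let $K_j$ be $(-\partial_n)^jK$ divided by the standard Gaussian density. It is bounded, supported in the unit ball, and has Gaussian mean zero. Therefore $T=\mathbf 1_G\sum_{\ell\le L/2}K_j(\zeta_\ell)$ has centered, uncorrelated summands, and $\EE T^2\le CL$. By Cauchy--Schwarz, $|\EE[T(g-Q)]|\le C\delta$. Write $z$ for the value of $\zeta_1$. By symmetry in the tokens and integration by parts in $z$,
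\[
\Big|L\,\EE'\!\int K(z)\,(n\cdot\nabla_z)^j(g-Q)\,dz\Big|\le C\delta .
\]
The contribution of $Q$ is $2c_*$ if $j=2$, and zero otherwise.

\paragraph{Step 2: Reduce to a Functional on Polynomials.}
Let $x=e^{t^\top z}/\sum_{\ell\ge2}e^{t^\top\zeta_\ell}$. For every $t$, all points $\zeta$ of one of the twelve balls satisfy $t^\top\zeta\ge(10/\sqrt6-1)|t|\ge3|t|$. So on $G'$, for $|z|\le1$,
\[
x\le Ce^{-2|t|}/L,\qquad|\nabla_t\log x|\le2\lambda,\qquad|\nabla_t^2\log x|\le C\lambda^2 .
\]
Up to a term free of $z$, $\Lambda(t)=\log(1+x)$. Hence $(n\cdot\nabla_z)^j\Lambda=\tau^j(x+r_j(x))$, where $r_j=(x\partial_x)^j\log(1+x)-x$ satisfies $r_j=O(x^2)$ and $x\partial_xr_j=r_{j+1}$. Define
\[
\chi(t)=L\,\EE'\!\int Kx\,dz>0,\qquad E_j(t)=\tau^jL\,\EE'\!\int Kr_j(x)\,dz .
\]
The bounds on $x$ give
\[
\chi\le Ce^{-2|t|},\qquad|\nabla\chi|\le2\lambda\chi,\qquad|\nabla E_j|+|\nabla^2E_j|\preceq\chi/L .
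\]
Step 1 says that $\sum_h\partial_{v_h}(\chi\tau^j+E_j)(t_h)=2c_*\mathbf 1\{j=2\}+O(\delta)$. Replacing $v_2$ by $-v$ changes the left side by an amount $\preceq\delta$. Next put
\[
\Xi=|v|\min\{1,|w|\}\,\big(\chi(t_1)+\chi(t_2)\big).
\]
We claim that $|\partial_vE_j(t_1)-\partial_vE_j(t_2)|\preceq\Xi/L$. If $|w|\ge1/\lambda$, bound the two terms separately. Otherwise integrate $\nabla^2E_j$ along the segment from $t_2$ to $t_1$, on which $\chi$ varies by at most a constant factor.

For a polynomial $P$ of degree at most six with $P(0)=0$, let $|P|_1$ be the sum of the absolute values of its coefficients, and define
\[
\cA(P)=\partial_v\big(\chi P(\tau)\big)(t_1)-\partial_v\big(\chi P(\tau)\big)(t_2).
\]
We have shown that
\begin{equation}\label{eq:functional}
|\cA(P)-c_*P''(0)|\preceq(\delta+\Xi/L)\,|P|_1 .
\end{equation}
The choice $P=\tau^2$ rules out $v=0$. We can therefore write
\[
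\cA(P)=\Gamma_1\big(P'(\tau_1)+s_1P(\tau_1)\big)-\Gamma_2\big(P'(\tau_2)+s_2P(\tau_2)\big),\qquad\Gamma_h=\chi(t_h)\,n^\top v,\quad|s_h|\le C\lambda .
\]
The numbers $\Gamma_1$ and $\Gamma_2$ have the same sign.

\paragraph{Step 3: Rule Out Cancellation between the Heads.}
Let $|\cA|_*=\sup_P|\cA(P)|/|P|_1$. We show that $\Xi\preceq|\cA|_*$. For $P=\tau^2(\tau-\tau_1)(\tau-\tau_2)$ and either $h$,
\[
|\cA(P)|=|\tau_1-\tau_2|\big(|\Gamma_1|\tau_1^2+|\Gamma_2|\tau_2^2\big),\qquad|P|_1\le(1+|\tau_h|)^2(1+|\tau_1-\tau_2|).
\]
Thus $|\Gamma_h|\min\{1,|w|\}\preceq|\cA|_*$ whenever $|t_h|\ge\lambda^{-3}$. This always covers $h=1$. If $|t_2|<\lambda^{-3}$, take instead $P_1=\tau(1-\tau/\tau_1)^2$. Then $|P_1|_1\preceq1$ and
\begin{equation}\label{eq:P1}
\cA(P_1)=-\Gamma_2\big(1+O(\lambda^{-2})\big),
\end{equation}
so $|\Gamma_2|\preceq|\cA|_*$. In both cases $\Xi\preceq|\cA|_*$.

By \eqref{eq:functional}, $|\cA|_*\preceq1+\Xi/L$. Hence $\Xi\preceq1$ for large $L$, and
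\begin{equation}\label{eq:final}
\cA(P)=c_*P''(0)+o(1)\qquad\text{whenever }|P|_1\preceq1 .
\end{equation}

\paragraph{Step 4: Conclude.}
If $|t_2|\ge\lambda^{-3}$, take $P=\tau^2(1-\tau/\tau_1)^2(1-\tau/\tau_2)^2$. Then $|P|_1\preceq1$, $\cA(P)=0$ and $P''(0)=2$, which contradicts \eqref{eq:final}.

If $|t_2|<\lambda^{-3}$, then \eqref{eq:P1}, \eqref{eq:final} and $P_1''(0)=-4/\tau_1$ give $|\Gamma_2|\le C\lambda$. For $P=\tau P_1$ we get $|\cA(P)|\le C|\Gamma_2||\tau_2|\le C\lambda^{-2}$, while $P''(0)=2$. This again contradicts \eqref{eq:final}. Hence $|t_1|\le1/\lambda$, and the same holds for $t_2$ by symmetry. \qed

\end{document}
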